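\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{microtype,amsmath,amssymb,amsthm,bbm,enumitem,float}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\renewcommand{\vec}[1]{\mathbf{#1}}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\x}{\vec x}
\newcommand{\w}{\vec w}
\newcommand{\ind}{\mathbbm{1}}

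\title{A Simple Tester-Learner for Halfspaces \\ with Adversarial Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that homogeneous halfspaces can be testably learned with respect to the Gaussian distribution, with error $O(\opt)+\eps$ and failure probability $\tau$, in time $\poly(d,1/\eps)\log(1/\tau)$. The theorem is due to Diakonikolas, Kane, Kontonis, Liu and Zarifis, and was also obtained by Gollakota, Klivans, Stavropoulos and Vasilyan. Our algorithm runs unconstrained gradient descent once, and then checks weighted moments of degree at most four at the resulting vector $\w$. The loss is chosen so that the \emph{length} of a stationary point measures the noise level: stationarity bounds the error of $\w$ from above, and the error of every halfspace from below, in terms of the same quantity $(1+\|\w\|_2^2)^{-1/2}$. The distance between $\w$ and an optimal weight vector never enters the proof.
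\end{abstract}

\setcounter{page}{0}
\thispagestyle{empty}
\newpage

\section{Introduction}

A nonzero vector $\w\in\R^d$ defines the homogeneous halfspace $\x\mapsto\sign(\w\cdot\x)$, where $\sign(0)=1$. In the agnostic, or adversarial label noise, model, the labels are arbitrary and the learner competes with $\opt$, the least 0-1 error of such a halfspace. For arbitrary distributions of examples, this task is intractable under complexity assumptions~\cite{Dan16}. For Gaussian examples, error $\opt+\eps$ can be reached in time $d^{\poly(1/\eps)}$~\cite{KKMS08}, and there is strong evidence that such a running time is necessary~\cite{DKPZ21,DKR23}. Error $O(\opt)+\eps$ can be reached in time $\poly(d/\eps)$~\cite{ABL17,DKS18,DKTZ20}.

These guarantees are conditional on Gaussianity, which cannot be verified from samples. Rubinfeld and Vasilyan proposed that the learner should itself check whichever properties of the distribution it relies on.

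\begin{definition}[Testable Learning~\cite{RV23}]
A \emph{tester-learner} receives i.i.d.\ samples from an arbitrary distribution $D$ on $\R^d\times\{\pm1\}$. It either rejects, or accepts and returns a hypothesis $h$. It \emph{testably learns} a class $\mathcal C$ with respect to $\normal(\vec 0,\vec I)$, with error $f(\opt)+\eps$ and failure probability $\tau$, if the following hold, where $\opt=\inf_{c\in\mathcal C}\pr_{D}[c(\x)\neq y]$.
\begin{itemize}
\item (Completeness) When the $\x$-marginal of $D$ is $\normal(\vec 0,\vec I)$, rejection has probability at most $\tau$.
\item (Soundness) For every $D$, returning an $h$ with $\pr_D[h(\x)\ne y]>f(\opt)+\eps$ has probability at most $\tau$.
\end{itemize}
\end{definition}

The first tester-learners for halfspaces had error $\opt+\eps$ and running time $d^{\poly(1/\eps)}$~\cite{RV23,GKK23}. Error $O(\opt)+\eps$ in fully polynomial time was achieved in~\cite{DKKLZ23}, and also in~\cite{GKSV24,GKSV23}. All three proofs have two stages. They certify that some vector in a list of candidates makes a small angle with an optimal vector. They then certify that a small angle implies a small probability of disagreement. This suggests the following question:
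\begin{center}
\emph{Can one certify directly that a single vector has error $O(\opt)+\eps$,\\ without locating an optimal halfspace?}
\end{center}
We show that one can, and that the resulting proof is elementary.

\paragraph{Main Result}
We give a new proof of the main theorem of~\cite{DKKLZ23}.

\begin{theorem}[Testable Learning of Gaussian Halfspaces]\label{thm:main}
For all $\eps,\tau\in(0,1)$, homogeneous halfspaces on $\R^d$ can be testably learned with respect to $\normal(\vec 0,\vec I)$, with error $504\,\opt+\eps$ and failure probability $\tau$, using $\poly(d,1/\eps)\log(1/\tau)$ samples and time. The hypothesis is itself a homogeneous halfspace.
\end{theorem}

Beyond calculus and linear algebra, the proof uses only the inequalities of H\"older, Jensen and Hoeffding. We have not optimized the constant, nor the polynomial, whose degree is large.

\paragraph{Prior Proofs}
The proof in~\cite{DKKLZ23} builds a weak learner from the theorem of~\cite{GKK23} that moment matching fools functions of halfspaces. It improves the weak learner through $O(\log(1/\eps))$ rounds of localization, and passes from angles to errors with a tester that cuts space into slabs. The proof in~\cite{GKSV24} uses the same fooling theorem, together with the non-convex SGD method of~\cite{DKTZ20}.

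The simplest earlier proof that we know, and the closest to ours, is that of~\cite{GKSV23}. It replaces the fooling theorem by a fourth-moment test in a band. (It also handles many non-Gaussian marginals, which we do not consider.) Even for the Gaussian, it has four components:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item optimization of a ramp loss on the sphere, repeated for a grid of widths, because the width must match the unknown $\opt$;
\item a geometric analysis showing that, for the right width, a stationary point is close in angle to an optimal vector, up to sign;
\item a tester, with its own analysis, that converts angles into disagreement probabilities;
\item selection of the best candidate.
\end{enumerate}
In our proof, (i) becomes a single unconstrained run, and (iv) is not needed. Components (ii) and (iii) are replaced by two inner products with the gradient (Lemmas~\ref{lem:upper} and~\ref{lem:lower}). We also use no uniform convergence, rejection sampling or semidefinite programming.

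\subsection{Overview of Techniques}

As in~\cite{DKTZ20,GKSV24,GKSV23}, we compute a stationary point of a non-convex loss. Ignoring a small regularizer, this is a vector $\w\in\R^d$ with
\begin{equation}\label{eq:ideal}
\E\big[a(y\,\w\cdot\x)\,y\,\x\big]=\vec 0 ,
\end{equation}
where the weight $a$ is minus the derivative of the loss. We let $a(t)$ decay like a Gaussian as $t\to+\infty$, but only like $1/|t|$ as $t\to-\infty$. We do not normalize $\w$. Under the Gaussian distribution, the band $|\w\cdot\x|\le1$ has mass $\Theta(\sigma)$, where $\sigma=(1+\|\w\|_2^2)^{-1/2}$.

\paragraph{An Upper Bound on the Error}
Take the inner product of~\eqref{eq:ideal} with $\w$. This gives $\E[t\,a(t)]=0$ for the margin $t=y\,\w\cdot\x$. Each mistake outside the band contributes about $-1$. The positive contributions come from the vicinity of the band, and total $O(\sigma)$. Hence $\w$ has error $O(\sigma)$.

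\paragraph{A Lower Bound on the Optimal Error}
Take the inner product of~\eqref{eq:ideal} with an arbitrary $\vec v\neq\vec 0$. The variable $Z=a(t)\,y\,\vec v\cdot\x$ has mean zero and is negative only where $\vec v$ errs. So the mistakes of $\vec v$ carry half of $\E|Z|$. For a suitable scaling of $\vec v$, a fourth-moment test gives $\E|Z|=\Omega(\sigma)$. A second-moment test shows that an event of probability $p$ carries only $O(p+\sqrt{\sigma p})$. Hence $\vec v$ has error $\Omega(\sigma)$.

\paragraph{Sources of the Ideas}
The Gaussian weight is the soft localization of~\cite{DKS18}, which is also used in~\cite{DKKLZ23}. Our two tests are smooth versions of those of~\cite{GKSV23}, where fourth moments in a band give anti-concentration, and the spectrum of a single matrix controls disagreement. Bounding a first absolute moment through the second and fourth moments is classical; see~\cite{Ber97}. Inverse-margin weights were used for Massart noise in~\cite{CKST24,DZ24}, and losses of logarithmic growth were proposed for robust classification in~\cite{DV10,BSDG17}. Our lower bound is a quantitative form of the easy direction of Gordan's theorem of the alternative. A similar balance between the correct and incorrect examples of a competitor is used for the hinge loss in~\cite{DIM26}. What appears to be new is the use of stationarity in the radial direction, which makes $\|\w\|_2$ adapt to the noise level so that the two bounds match.

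\subsection{Preliminaries}

We write $D_\x$ for the $\x$-marginal of $D$, $\err(\w)=\pr_D[\sign(\w\cdot\x)\ne y]$, and $\opt=\inf_{\vec v\neq\vec 0}\err(\vec v)$. For $\x\in\R^d$, let $\bar\x=(1,\x)\in\R^{d+1}$. The norm $\|\cdot\|_F$ of a vector, matrix or tensor is the Euclidean norm of its entries, and $\preccurlyeq$ is the positive semidefinite order. Running times count operations on real numbers, including square roots and exponentials. As usual, $\log(1/\tau)$ in a running time is read as at least $1$.

To a vector $\w\in\R^d$, always clear from context, we associate
\[
\sigma=(1+\|\w\|_2^2)^{-1/2}\in(0,1],\qquad \vec\Sigma=(\vec I+\w\w^\top)^{-1}.
\]
The eigenvalues of $\vec\Sigma$ are $\sigma^2,1,\dots,1$. Let $\vec G_k=\E_{\vec z\sim\normal(\vec 0,\vec\Sigma)}[\vec z^{\otimes k}]$. Explicitly, $\vec G_2=\vec\Sigma$ and $(\vec G_4)_{ijlm}=\vec\Sigma_{ij}\vec\Sigma_{lm}+\vec\Sigma_{il}\vec\Sigma_{jm}+\vec\Sigma_{im}\vec\Sigma_{jl}$.

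\paragraph{Weighted Moments}
The following is the only property of $D_\x$ that we test.

\begin{definition}[Regularity]\label{def:regular}
The \emph{weighted moments} of $D_\x$ at $\w$ are
\[
\vec A=\E\left[\frac{\bar\x\bar\x^\top}{1+(\w\cdot\x)^2}\right],
\qquad
\vec B_k=\E\left[e^{-(\w\cdot\x)^2/2}\,\x^{\otimes k}\right]\quad(k=2,4).
\]
We call $D_\x$ \emph{regular at $\w$} if $\vec A\preccurlyeq3\sigma\vec I$ and $\|\vec B_k-\sigma\vec G_k\|_F\le\sigma^5/20$ for $k=2,4$.
\end{definition}

\section{Stationary Points Have Near-Optimal Error}\label{sec:structural}

Define the weight $a$ and the loss $\ell$ by
\[
a(t)=\begin{cases}e^{-t^2/2}, & t\ge0,\\ (1+t^2)^{-1/2}, & t\le 0,\end{cases}
\qquad\qquad
\ell(t)=\int_t^\infty a(s)\,\mathrm ds .
\]
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with $\E\|\x\|_2<\infty$, and let $\lambda\in(0,1]$. Set
\[
F(\w)=\E\big[\ell(y\,\w\cdot\x)\big]+\frac\lambda2\|\w\|_2^2,
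\qquad
\vec g(\w)=\E\big[a(y\,\w\cdot\x)\,y\,\x\big].
\]
Since $\ell'=-a$ is bounded, $\nabla F(\w)=\lambda\w-\vec g(\w)$. This section proves the following statement.

\begin{proposition}[Regular Stationary Points]\label{prop:structural}
If $\|\nabla F(\w)\|_2\le\lambda$ and $D_\x$ is regular at $\w$, then
\[
\err(\w)\le504\,\opt+19\lambda^{1/3}.
\]
\end{proposition}

The proposition assumes nothing about the labels or about how $\w$ was found. We first record three properties of the weight.

\begin{fact}\label{fact:weight}
For every $t\in\R$:
\[
\text{(a) }\ e^{-t^2/2}\le a(t)\le\frac1{\sqrt{1+t^2}};\qquad
\text{(b) }\ \ind\{t\le0\}+t\,a(t)\le\frac3{1+t^2};\qquad
\text{(c) }\ |a'(t)|\le1 .
\]
\end{fact}

\begin{proof}
Part (a) follows from $1+t^2\le e^{t^2}$. For (b) with $t\le0$, let $r=|t|/\sqrt{1+t^2}\in[0,1)$. The left side is $1-r\le1-r^2=1/(1+t^2)$. For $t>0$, (b) is equivalent to $t^2+2t^4+t^6\le9e^{t^2}$, which follows by comparing Taylor coefficients. For (c), both branches satisfy $|a'(t)|\le|t|\,a(t)$, and this is at most $1$ by (a).
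\end{proof}

We now use stationarity in the direction of $\w$.

\begin{lemma}[Upper Bound on the Error]\label{lem:upper}
Under the assumptions of Proposition~\ref{prop:structural}, $\err(\w)\le9\sigma+\lambda$.
\end{lemma}

\begin{proof}
Let $t=y\,\w\cdot\x$. Every mistake of $\w$ has $t\le0$, and $\E[t\,a(t)]=\w\cdot\vec g(\w)$. Taking expectations in Fact~\ref{fact:weight}(b) gives
\[
\err(\w)+\w\cdot\vec g(\w)\le3\E\left[\frac1{1+(\w\cdot\x)^2}\right]\le9\sigma ,
\]
because the expectation is the top left entry of $\vec A$. Finally,
$\w\cdot\vec g(\w)=\lambda\|\w\|_2^2-\w\cdot\nabla F(\w)\ge\lambda(\|\w\|_2^2-\|\w\|_2)\ge-\lambda$.
\end{proof}

Next we use stationarity in the direction of an arbitrary competitor.

\begin{lemma}[Lower Bound on the Optimal Error]\label{lem:lower}
Under the assumptions of Proposition~\ref{prop:structural}, $\sigma\le56\,\opt+2\lambda^{1/3}$.
\end{lemma}

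\begin{proof}
Fix $\vec v\ne\vec 0$ and let $p=\err(\vec v)$. Scale $\vec v$ by a positive factor so that $\vec v^\top\vec\Sigma\vec v=1$; then $\|\vec v\|_2\le1/\sigma$. Let $Z=a(y\,\w\cdot\x)\,y\,\vec v\cdot\x$. Whenever $Z<0$, the halfspace of $\vec v$ errs, so $\pr[Z<0]\le p$. We bound the three terms of the identity
\begin{equation}\label{eq:balance}
\E|Z|=\E[Z]+2\E\big[|Z|\,\ind\{Z<0\}\big].
\end{equation}

\emph{The left side.} Let $m_k=\E[e^{-(\w\cdot\x)^2/2}\,|\vec v\cdot\x|^k]$. For $k=2,4$ we have $m_k=\langle\vec B_k,\vec v^{\otimes k}\rangle$. By regularity, this differs from $\sigma\langle\vec G_k,\vec v^{\otimes k}\rangle$ by at most $\|\vec v\|_2^k\,\sigma^5/20\le\sigma/20$. Since $\vec v\cdot\vec z$ is a standard normal for $\vec z\sim\normal(\vec 0,\vec\Sigma)$, we get $m_2\ge0.95\,\sigma$ and $m_4\le3.05\,\sigma$. Fact~\ref{fact:weight}(a) and H\"older's inequality $m_2\le m_1^{2/3}m_4^{1/3}$ now give
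\[
\E|Z|\ge m_1\ge\sqrt{m_2^3/m_4}\ge\sigma/2 .
\]

\emph{The mean.} By stationarity, $\|\vec g(\w)\|_2\le\lambda\|\w\|_2+\lambda\le2\lambda/\sigma$. Hence $\E[Z]=\vec v\cdot\vec g(\w)\le2\lambda/\sigma^2$.

\emph{The negative part.} Let $\vec u=\vec\Sigma\vec v$. Then $\vec v=\vec u+(\w\cdot\vec u)\w$ and $\|\vec u\|_2^2+(\w\cdot\vec u)^2=\vec v\cdot\vec u=1$. In particular, $\|\vec u\|_2\le1$ and $|\w\cdot\vec u|\le1$. By Fact~\ref{fact:weight}(a),
\[
|Z|\le\frac{|\w\cdot\x|+|\vec u\cdot\x|}{\sqrt{1+(\w\cdot\x)^2}}\le1+\frac{|\vec u\cdot\x|}{\sqrt{1+(\w\cdot\x)^2}} .
\]
The second moment of the last fraction is the quadratic form of $\vec A$ at $(0,\vec u)$, so it is at most $3\sigma$. By Cauchy--Schwarz, and since $\sqrt{3\sigma p}\le6p+\sigma/8$,
\[
\E\big[|Z|\,\ind\{Z<0\}\big]\le p+\sqrt{3\sigma p}\le7p+\sigma/8 .
\]

Substituting the three bounds in~\eqref{eq:balance} gives $\sigma/2\le2\lambda/\sigma^2+14p+\sigma/4$, that is, $\sigma\le56p+8\lambda/\sigma^2$. Either $\sigma\le2\lambda^{1/3}$ or $8\lambda/\sigma^2\le2\lambda^{1/3}$, and in both cases $\sigma\le56p+2\lambda^{1/3}$. Take the infimum over $\vec v$.
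\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structural}]
By the two lemmas, $\err(\w)\le9\,(56\,\opt+2\lambda^{1/3})+\lambda\le504\,\opt+19\lambda^{1/3}$.
\end{proof}

\section{An Efficient Tester-Learner}

It remains to find a stationary point and to test regularity there. Section~\ref{ssec:gaussian} shows that the Gaussian is regular at every point, with room to spare. Section~\ref{ssec:algorithm} gives the algorithm and proves Theorem~\ref{thm:main}.

\subsection{Weighted Moments of the Gaussian}\label{ssec:gaussian}

So that all our estimates are averages of bounded variables, we \emph{clip} the examples at a radius $R$: each $\x$ with $\|\x\|_2>R$ is replaced by $R\,\x/\|\x\|_2$. This does not change the error of any homogeneous halfspace, under any distribution.

\begin{lemma}[Gaussian Moments]\label{lem:gaussian}
At every $\w\in\R^d$, the weighted moments of $\normal(\vec 0,\vec I)$ satisfy $\vec A\preccurlyeq2\sigma\vec I$ and $\vec B_k=\sigma\vec G_k$ for $k=2,4$. Clipping at a radius $R\ge2$ changes each of $\vec A,\vec B_2,\vec B_4$ by at most $30d^3/R^2$ in the norm $\|\cdot\|_F$.
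\end{lemma}

\begin{proof}
We have $\|\x\|_2^2+(\w\cdot\x)^2=\x^\top\vec\Sigma^{-1}\x$ and $\det\vec\Sigma=\sigma^2$. So the density of $\normal(\vec 0,\vec I)$, multiplied by $e^{-(\w\cdot\x)^2/2}$, is $\sigma$ times the density of $\normal(\vec 0,\vec\Sigma)$. Thus $\vec B_k=\sigma\vec G_k$.

To bound $\vec A$, rotate so that $\w=\rho\,\vec e_1$ with $\rho\ge0$. The off-diagonal entries vanish, because their integrands are odd in some coordinate. One diagonal entry is $\E[\x_1^2/(1+\rho^2\x_1^2)]$. It is at most $\sigma^2\le\sigma$ by Jensen's inequality, since $s\mapsto s/(1+\rho^2s)$ is concave on $[0,\infty)$. All other diagonal entries equal $b=\E[1/(1+\rho^2\x_1^2)]\le1$. Bounding the normal density by its maximum gives
\[
\rho\,b\le\frac1{\sqrt{2\pi}}\int_\R\frac{\rho\,\mathrm ds}{1+\rho^2s^2}\le\sqrt{\pi/2}.
\]
Therefore $b^2/\sigma^2=b^2+\rho^2b^2\le1+\pi/2<4$, and $\vec A\preccurlyeq2\sigma\vec I$.

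If $\|\x\|_2>R\ge2$, each integrand in Definition~\ref{def:regular} has norm at most $\|\x\|_2^4$, both at $\x$ and at the clipped point. So clipping changes its expectation by at most
\[
2\E\big[\|\x\|_2^4\,\ind\{\|\x\|_2>R\}\big]\le\frac{2\E\|\x\|_2^6}{R^2}=\frac{2d(d+2)(d+4)}{R^2}\le\frac{30d^3}{R^2}.\qedhere
\]
\end{proof}

\subsection{Algorithm and Analysis: Proof of Theorem~\ref{thm:main}}\label{ssec:algorithm}

The tester-learner is Algorithm~\ref{alg:main}. From now on, $F$, $\vec g$, $\vec A$ and $\vec B_k$ refer to the clipped input distribution. We call a run \emph{accurate} if each estimate that it computes is within $\Delta$ of the true value in the norm $\|\cdot\|_F$.

\begin{algorithm}[H]
\centering
\fbox{\parbox{6.1in}{
{\bf Input:} Samples from a distribution $D$ on $\R^d\times\{\pm1\}$; parameters $\eps,\tau\in(0,1)$.\\
{\bf Output:} A rejection, or a homogeneous halfspace.
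\begin{enumerate}[leftmargin=*]
\item Set $\lambda=(\eps/19)^3$, $\Delta=\lambda^5/60$, $R=\sqrt{30d^3/\Delta}$, $T=\lceil96R^2/\lambda^2\rceil$, and
\[
N=\left\lceil2(d+1)^4R^8\Delta^{-2}\,\ln\big(2(d+1)^4(T+3)/\tau\big)\right\rceil .
\]
Each estimate below is an average over $N$ fresh examples, clipped at radius $R$.
\item\label{step:descent} Start from $\w=\vec 0$ and repeat at most $T$ times:
\begin{enumerate}
\item Compute an estimate $\widehat{\vec g}$ of $\vec g(\w)$, and let $\vec q=\lambda\w-\widehat{\vec g}$.
\item If $\|\vec q\|_2\le\lambda/2$, leave the loop. Otherwise set $\w\gets\w-\vec q/(2R^2)$.
\end{enumerate}
\item\label{step:test} Compute estimates $\widehat{\vec A},\widehat{\vec B}_2,\widehat{\vec B}_4$ of the weighted moments at $\w$. Reject unless
\[
\widehat{\vec A}\preccurlyeq\tfrac52\sigma\vec I
\qquad\text{and}\qquad
\|\widehat{\vec B}_k-\sigma\vec G_k\|_F\le2\Delta\quad(k=2,4).
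\]
\item Return $\x\mapsto\sign(\w\cdot\x)$. If $\w=\vec 0$, return any homogeneous halfspace.
\end{enumerate}
}}
\caption{Descend and Test}\label{alg:main}
\end{algorithm}

The usual descent argument applies to Step~\ref{step:descent} for every input distribution.

\begin{lemma}[Gradient Descent]\label{lem:descent}
In an accurate run, Step~\ref{step:descent} ends at a vector $\w$ with $\|\nabla F(\w)\|_2\le\lambda$ and $\sigma\ge\lambda$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:weight}(c) and $\|\x\|_2\le R$, the gradient of $F$ is Lipschitz with constant $R^2+\lambda\le2R^2$. In every iteration, $\|\vec q-\nabla F(\w)\|_2\le\Delta\le\lambda/6$. An update occurs only if $\|\vec q\|_2>\lambda/2$, and then $\nabla F(\w)\cdot\vec q\ge\frac23\|\vec q\|_2^2$. Consequently,
\[
F\Big(\w-\frac{\vec q}{2R^2}\Big)-F(\w)
\le-\frac{\nabla F(\w)\cdot\vec q}{2R^2}+\frac{\|\vec q\|_2^2}{4R^2}
\le-\frac{\|\vec q\|_2^2}{12R^2}
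\le-\frac{\lambda^2}{48R^2}.
\]
Since $F\ge0$ and $F(\vec 0)=\sqrt{\pi/2}<2$, there are fewer than $T$ updates. So the loop ends with $\|\vec q\|_2\le\lambda/2$, which gives $\|\nabla F(\w)\|_2\le\lambda$. Moreover, $\lambda\|\w\|_2^2/2\le F(\w)<2$. As $\lambda\le1/5$, this gives $\sigma^{-2}\le1+4/\lambda\le\lambda^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm computes at most $T+3$ estimates. Each has at most $(d+1)^4$ entries. Conditioned on the earlier samples, each entry is an average of $N$ i.i.d.\ variables in $[-R^4,R^4]$. By Hoeffding's inequality, it misses its mean by more than $\Delta/(d+1)^2$ with probability at most
\[
2\exp\left(-\frac{N\Delta^2}{2(d+1)^4R^8}\right)\le\frac{\tau}{(d+1)^4(T+3)} .
\]
So, for every $D$, the run is accurate with probability at least $1-\tau$. Fix an accurate run. By Lemma~\ref{lem:descent}, $\|\nabla F(\w)\|_2\le\lambda$ and $\Delta\le\sigma^5/60$.

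\emph{Completeness.} Suppose that $D_\x=\normal(\vec 0,\vec I)$. Clipping moves each weighted moment by at most $\Delta$, by Lemma~\ref{lem:gaussian}, and estimation moves it by at most another $\Delta$. The same lemma then gives $\widehat{\vec A}\preccurlyeq(2\sigma+2\Delta)\vec I\preccurlyeq\frac52\sigma\vec I$ and $\|\widehat{\vec B}_k-\sigma\vec G_k\|_F\le2\Delta$. The algorithm accepts.

\emph{Soundness.} Suppose that the algorithm accepts. Then $\vec A\preccurlyeq(\frac52\sigma+\Delta)\vec I\preccurlyeq3\sigma\vec I$ and $\|\vec B_k-\sigma\vec G_k\|_F\le3\Delta\le\sigma^5/20$. So the clipped marginal is regular at $\w$, and Proposition~\ref{prop:structural} gives
\[
\err(\w)\le504\,\opt+19\lambda^{1/3}=504\,\opt+\eps .
\]
Clipping changes neither $\err(\w)$ nor $\opt$, so this holds for $D$ itself. If $\w=\vec 0$, then $\sigma=1$ and Lemma~\ref{lem:lower} gives $1\le56\,\opt+\eps$, so every halfspace meets the bound.

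\emph{Complexity.} The algorithm draws at most $(T+3)N=\poly(d,1/\eps)\log(1/\tau)$ examples and spends $\poly(d)$ operations on each. The checks in Step~\ref{step:test} take $\poly(d)$ further operations; the semidefinite inequality is checked by symmetric Gaussian elimination.
\end{proof}

\end{document}
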